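# Interior Peaks Without a Memorable Peak: Activity Sequencing and Selection for Heterogeneous Audiences

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A concert or a guided tour gives one sequence of activities to many people. We ask whether differences among these people can make an interior peak optimal when no activity is more memorable than another. ***Academic/practical relevance:*** For one type of customer with exponential acclimation and memory decay, the optimal sequence is U-shaped. Existing explanations of interior peaks change the psychology of that customer. We keep it and vary only the audience. ***Methodology:*** We maximize mean remembered utility over a distribution of acclimation and memory decay rates, for activities with distinct utilities. Our main tool is the localization lemma of convex geometry. ***Results:*** If the two rates, their logarithms, or their half-lives have a log-concave joint distribution, then every optimal sequence is U-shaped, whatever the spread or correlation. Without a distributional assumption, only one rule survives: an order is optimal for some audience and some durations if and only if its last step is upward. If such an order has $p$ interior local peaks, the least number of customer segments that can make it optimal is exactly $p+1$. ***Managerial implications:*** Spread alone does not justify an interior peak, but segmentation can. In a two-segment example, opening or closing with the best activity forfeits almost all of the attainable utility. With equal durations, every audience puts the best activity last, which distinguishes this explanation from one based on memorability.

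**Keywords:** service design • interior peaks • customer heterogeneity • memory decay • acclimation

> Whoever brings much will bring something to many, and everyone leaves the house content.
>
> The Director, in the Prelude to Goethe's *Faust*

## 1. Introduction

Service designers seldom design for one person. A band has one set list for the whole hall, although its listeners tire of a mood, and forget a song, at different speeds.

The theory of sequencing starts from a single customer type. Das Gupta et al. (2016) show that under acclimation and memory decay (AMD), the optimal schedule is U-shaped, so the best activity opens or closes it. The evidence of Dixon and Verma (2013) points instead to schedules with an interior peak. Li et al. (2022) reconcile the two by letting the peak activity fade from memory more slowly than the others. They also show that an interior peak is never optimal when all activities fade at one rate.

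That impossibility result concerns one customer type, whereas the evidence concerns audiences. Suppose every customer is an ordinary AMD customer, who forgets all activities at the same rate and would like a U-shaped schedule. Can the best common schedule still have interior peaks? If so, for which audiences, and which schedules can arise?

We give two main results. First, the U shape holds for every log-concave audience (Proposition 1). This class includes all bivariate lognormal distributions of the two rates, however dispersed or correlated.

Second, we determine all orders that an audience can produce when durations are unrestricted (Proposition 2). They are exactly the orders that end on an upswing. Each interior peak costs exactly one more customer segment. If the two rates are independent, each interior peak costs exactly one more value of each rate.

We then show how to tell this explanation from that of Li et al. (2022), how costly it can be to ignore segments, and what changes when activities can also be selected.

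### 1.1. Literature

Several models depart from the U shape by enriching the individual customer. Besides Li et al. (2022), Roels (2019) adds satiation, and Li et al. (2023) obtain multiple peaks when a game player adapts to both reward and difficulty. Deshmane, Martínez-de-Albéniz, and Roels show that affect assimilation can move the best activity to the middle. We add no behavioral effect. Averaging over customers is a natural step that we do not claim as new, but we know of no earlier characterization of the sequences it produces.

Our two results have counterparts in the economics of aggregation. Sums of well-behaved consumers can behave almost arbitrarily (Debreu 1974), and log-concave populations can restore regularity (Caplin and Nalebuff 1991). Quah and Strulovici (2012) give conditions under which *every* mixture of single-crossing functions is single crossing. Proposition 2 shows that this fails in the AMD model, so the shape of the distribution must be used. We use it through the localization lemma of Lovász and Simonovits (1993). Our counting of sign changes follows the variation-diminishing method of Karlin (1968).

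## 2. Model

There are $n\ge2$ activities, with distinct utilities $u_1<\dots<u_n$, positive durations $\tau_1,\dots,\tau_n$, and total duration $T$. Activity $n$ is the *peak activity*. We write a schedule $\boldsymbol\pi$ in chronological order but analyze it backward. Let $v_j$ be the utility of the $j$th activity from the end, and let $r_j$ be the total duration of the last $j$ activities, with $r_0=0$. Set $v_{n+1}=b(0)$, the initial reference level.

A customer has an acclimation rate $\alpha>0$ and a memory decay rate $\omega>0$, which apply to all activities. In the AMD model, a unit rise in utility is felt with intensity $e^{-\alpha t}$ after time $t$. What is felt at time $s$ before the end is remembered with weight $e^{-\omega s}$. A unit rise at time $s$ before the end is therefore worth

$$\Phi_{\alpha,\omega}(s)=\int_0^s e^{-\alpha t}e^{-\omega(s-t)}\,dt=\frac{e^{-\alpha s}-e^{-\omega s}}{\omega-\alpha},$$

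which equals $se^{-\alpha s}$ when $\alpha=\omega$. This expression is symmetric in the two rates.

An *audience* is a probability distribution of $(\alpha,\omega)$ on $(0,\infty)^2$. It has $k$ *segments* if it is supported on $k$ points. Let $\Phi=\mathbb E\,\Phi_{\alpha,\omega}$. The designer maximizes mean remembered utility,

$$S(\boldsymbol\pi)=\sum_{j=1}^n(v_j-v_{j+1})\Phi(r_j)=\sum_{j=1}^n v_jw_j-b(0)\Phi(T),\qquad w_j=\Phi(r_j)-\Phi(r_{j-1}).\tag{1}$$

For one segment, this is the objective of Li et al. (2022) with $\omega_n=\omega$. The value of $b(0)$ does not affect which schedules are optimal.

Let $W=\Phi'$, the weight of an instant at time $s$ before the end. Draw a customer, and then draw $X$ uniformly between that customer's two rates. Then

$$\Phi(s)=s\,\mathbb E e^{-Xs},\qquad W(s)=\mathbb E\big[(1-Xs)e^{-Xs}\big],\qquad W'(s)=\mathbb E\big[X(Xs-2)e^{-Xs}\big].\tag{2}$$

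Thus $W$ is analytic on $(0,\infty)$, with $|W|\le1$, $W(0+)=1$, and $W(\infty)=0$. Its derivative is integrable and has isolated zeros.

**Definition 1.** An *interior peak* is an activity, neither first nor last, whose utility exceeds that of both its neighbors. A schedule is *U-shaped* if it has no interior peak. It *ends on an upswing* if $v_1>v_2$.

Monotone schedules count as U-shaped. An interior-peak schedule in the sense of Li et al. (2022) is one in which the peak activity itself is an interior peak.

**Lemma 1.** *For every audience and all durations:*

i. *Every optimal schedule ends on an upswing.*

ii. *If an optimal schedule has $p$ interior peaks, then there are points $0<y_1<y_1'<\dots<y_p<y_p'$ with $W'(y_i)>0>W'(y_i')$ for all $i$.*

All proofs are in the appendix. We call an audience *regular* if there are no points $y<y'$ with $W'(y)>0>W'(y')$. By Lemma 1, a regular audience has only U-shaped optimal schedules.

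## 3. Heterogeneous Audiences and Optimality of Interior Peaks

We begin with the audiences that preserve the U shape.

**Lemma 2.** *An audience is regular if some constant $c$ satisfies $\min\{\alpha,\omega\}\le c\le\max\{\alpha,\omega\}$ for every customer.*

In particular, variation in only one of the two rates never produces an interior peak.

Our first main result lets both rates vary over all time scales. A distribution on the plane is *log-concave* if it has a log-concave density on the plane or on a line, or is a point mass.

**Proposition 1.** *Let $\psi$ be a continuously differentiable map from an open interval $I$ into $(0,\infty)$, with $|\psi'|$ positive and log-convex. Suppose $(\alpha,\omega)=(\psi(Y_1),\psi(Y_2))$, where $(Y_1,Y_2)$ has a log-concave distribution on $I^2$. Then the audience is regular. Hence, for all utilities and durations, every optimal schedule is U-shaped.*

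The choices $\psi(y)=y$, $e^y$, and $(\ln2)/y$ cover log-concavity of the rates, of their logarithms, and of the half-lives. Examples include bivariate lognormal rates, independent gamma or Weibull rates, and half-lives that are uniform on a bounded convex region. A point mass gives back the U shape of Das Gupta et al. (2016).

Segmented audiences behave differently, as the following example shows.

**Example.** Let $(u_1,\dots,u_4)=(0,1,9,10)$, $(\tau_1,\dots,\tau_4)=(3,32,1,12)$, and $b(0)=0$. A share $16/17$ of the customers have $(\alpha,\omega)=(\ln2,\,2\ln2)$. The rest have rates 16 times smaller. Then

$$\Phi(s)=\frac{16}{17\ln2}\left(2^{-s}-4^{-s}+2^{-s/16}-4^{-s/16}\right).$$

Of the 24 schedules, the best is $\{2,4,1,3\}$, with $S\approx4.14$. The runner-up is the crescendo $\{1,2,3,4\}$, with $S\approx3.16$. The interior peak adds 31%.

The peak activity serves here as the finale for the slow segment. The short dip and rise that follow matter little to that segment, but they are nearly all that the fast segment remembers. Our second main result shows how far this mechanism reaches.

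**Proposition 2.** *Fix the utilities and an order $\boldsymbol\pi$ with $p\ge0$ interior peaks.*

i. *There are durations and an audience for which $\boldsymbol\pi$ is optimal if and only if $\boldsymbol\pi$ ends on an upswing.*

ii. *If it does, then $\boldsymbol\pi$ is the unique optimum for suitable durations and an audience with $p+1$ segments. It is also the unique optimum for suitable durations and an audience in which $\alpha$ and $\omega$ are independent and identically distributed on $p+1$ values.*

iii. *These counts are the least possible. Whatever the durations, an audience for which $\boldsymbol\pi$ is optimal has at least $p+1$ segments. If its two rates are independent, each takes at least $p+1$ values.*

The utilities are arbitrary, so the peak activity can occupy any position except the second to last. A unique optimum survives small changes in the rates, shares, and durations. The examples in part (ii) are therefore not knife-edge cases, and they can be perturbed so that $\alpha\ne\omega$ for everyone.

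## 4. Implications for Activity Sequencing

Section 4.1 compares the two explanations of interior peaks. Section 4.2 measures what a designer can lose by following the single-customer rule.

### 4.1. A Memorable Peak or a Segmented Audience?

Li et al. (2022, Lemma 1) show that a memorable peak can make the schedule $\{1,3,2\}$ optimal. No audience can do so, because that schedule ends on a descent. Equal durations give a second distinction.

**Proposition 3.** *Suppose all durations are equal. An order is optimal for some audience if and only if the peak activity is last. Every such order is the unique optimum for an audience with at most two distinct acclimation rates.*

Thus two features of an optimal schedule cannot be explained by audience composition: a final descent, and an interior peak activity among activities of equal length. Lesser interior peaks, in any number, can be explained this way.

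Proposition 3 also shows that independence is needed in the last sentence of Proposition 2(iii). Two acclimation rates allow at most one interior peak when they are independent of memory. They allow arbitrarily many when they depend on it.

### 4.2. The Cost of Ignoring Segments

Each segment, taken alone, would have the peak activity placed first or last. Following this unanimous advice can be very costly.

**Proposition 4.** *For every $\varepsilon>0$, there is an instance with two segments, four activities, and $b(0)=u_1$ in which the optimal value is positive and every schedule that opens or closes with the peak activity attains at most $\varepsilon$ times that value.*

In this instance the peak activity is long. If it closes the package, everyone has acclimated to it by the end. If it opens the package, the drop that follows it hurts the slow segment. An interior position hides that drop at a moment too early for the fast segment to remember and too late to matter to the slow one.

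## 5. Implications for Activity Selection

Now let the designer choose and order $n$ of $m\ge n$ candidates with distinct utilities and a common duration. The weights $w_j$ in (1) then depend only on the slots. Let $P=\{j:w_j>0\}$, with slots counted from the end.

**Proposition 5.** *For every audience, some optimal package places the $|P|$ best candidates in the slots of $P$ and the $n-|P|$ worst candidates in the other slots. Moreover:*

i. *For a regular audience, $P=\{1,\dots,|P|\}$.*

ii. *Every subset of $\{1,\dots,n\}$ that contains slot 1 equals $P$ for some audience.*

The advice of Li et al. (2022, Proposition 4) to skip the medium activities thus holds for every audience, for the same reason as in their model. What changes is where the highlights go. A log-concave audience receives them in one closing block. A segmented audience can require any pattern of highlights and lows that ends with a highlight.

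## 6. Conclusions

Interior peaks can be optimal even when all activities are equally memorable and every customer prefers a U shape. This never happens for a log-concave audience. For general audiences and durations, the only restriction on the order is a final upswing, and $p$ interior peaks require exactly $p+1$ segments.

Our constructions use widely separated rates, and those for Propositions 2 and 4 also use tailored durations. They show what the model permits, not how often it occurs. Estimating the joint distribution of the two rates would show which regime is relevant in practice. Objectives other than mean utility also remain to be studied.

## Appendix. Proofs

Multiplying $\Phi$ by a positive constant does not change the optimal schedules. We therefore allow audiences of any positive total mass.

### A.1. Proof of Lemma 1

Let $x=r_{j-1}$, and let $\tau$ and $\tau'$ be the durations of the $j$th and $(j+1)$th activities from the end. By (1), swapping these two activities changes $S$ by

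$$(v_{j+1}-v_j)\big[\Phi(x+\tau)+\Phi(x+\tau')-\Phi(x+\tau+\tau')-\Phi(x)\big].\tag{3}$$

(i) By (2), $\Phi(s)/s$ is strictly decreasing, so

$$\Phi(\tau+\tau')<\Phi(\tau)+\Phi(\tau').\tag{4}$$

For $j=1$, the bracket in (3) is therefore positive, and optimality forces $v_1>v_2$.

(ii) The bracket equals $-\int_0^\tau\!\int_0^{\tau'}W'(x+y+z)\,dz\,dy=-\int K_jW'$, where

$$K_j(s)=\max\big\{0,\ \min\{s-r_{j-1},\ \tau,\ \tau',\ r_{j+1}-s\}\big\}.$$

Let $\epsilon_j=\operatorname{sign}(v_{j+1}-v_j)$. Optimality gives $\epsilon_j\int K_jW'\ge0$ for $j=1,\dots,n-1$. We find points $z_1\le\dots\le z_{n-1}$ with $\epsilon_jW'(z_j)>0$. This suffices, because an interior peak in position $j$ means $\epsilon_{j-1}=1$ and $\epsilon_j=-1$.

Write $I_j=(r_{j-1},r_j)$. The kernel $K_j$ is positive and nondecreasing on $I_j$, and positive and nonincreasing on $I_{j+1}$. Assign the index $j$ to one of these two intervals on which the integral of $\epsilon_jK_jW'$ is nonnegative. The zeros of $W'$ are isolated, so that interval contains a point where $\epsilon_jW'>0$.

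These points can be chosen in the required order, except possibly when $j-1$ and $j$ are both assigned to $I_j$ and $\epsilon_{j-1}\ne\epsilon_j$. In that case, put $g=\epsilon_{j-1}W'$, so that

$$\int_{I_j}K_{j-1}\,g\ \ge\ 0\ \ge\ \int_{I_j}K_j\,g.\tag{5}$$

Then $g$ takes both signs on $I_j$. We need a positive value to the left of a negative one. If there is no such pair, then $g\le0$ to the left and $g\ge0$ to the right of some $z\in I_j$.

The function $H=K_j/K_j(z)-K_{j-1}/K_{j-1}(z)$ is nondecreasing on $I_j$, vanishes at $z$, and is negative near $r_{j-1}$. Hence $\int_{I_j}Hg>0$, which contradicts (5). ∎

### A.2. Proof of Lemma 2

For $\alpha\ne\omega$,

$$\Phi''_{\alpha,\omega}(s)=\frac{\alpha^2e^{-\alpha s}-\omega^2e^{-\omega s}}{\omega-\alpha}.\tag{6}$$

If $c$ lies between $\alpha$ and $\omega$, then $e^{cs}\Phi''_{\alpha,\omega}(s)$ is nondecreasing in $s$. The same holds if $\alpha=\omega=c$, when this function is $c(cs-2)$. So $e^{cs}W'(s)$ is nondecreasing, and the audience is regular. ∎

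### A.3. Proof of Proposition 1

We use the following result (Lovász and Simonovits 1993; see also Kannan et al. 1995, Theorem 2.1).

**Localization lemma.** *Let $g_1,g_2$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. Then there are $a,a'\in\mathbb R^d$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that*

$$\int_0^1\ell(t)^{d-1}g_i\big((1-t)a+ta'\big)\,dt>0,\qquad i=1,2.$$

Replacing $y$ by $-y$ if necessary, assume that $\psi$ is increasing. An audience fails to be regular exactly when there are $0<s_1<s_2<s_3$ with

$$W(s_2)-W(s_1)>0\quad\text{and}\quad W(s_2)-W(s_3)>0.\tag{7}$$

Suppose (7) holds.

*Step 1: Reduction to a line.* The two differences in (7) are expectations of bounded continuous functions $h_1,h_2$ of $Y=(Y_1,Y_2)$. Choose a continuous cutoff $\chi$ that is concave on a compact square in $I^2$, vanishes outside that square, and satisfies $\mathbb E[\chi h_i]>0$ for both $i$.

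Add a small independent Gaussian vector to $Y$. Both inequalities persist, and the new density $f$ is continuous and log-concave (Prékopa 1973). Apply the localization lemma to $g_i=f\chi h_i$. It shows that (7) also holds for an audience in which $Y$ lies on a line segment in $I^2$, with the log-concave weight $q=\ell f\chi$.

The inequalities are strict, so we may shorten the segment until $q$ is positive on all of it. We may also move its endpoints slightly. We thereby arrange that the segment is not horizontal, vertical, or parallel to the diagonal, and that neither endpoint lies on the diagonal. After an affine change of parameter,

$$(Y_1,Y_2)=(c+t,\ c+\beta t),\qquad t\in[t_-,t_+],\quad t_\pm\ne0,\quad \beta\notin\{0,1\}.$$

If $\beta<0$, then $\psi(c)$ lies between the two rates of every customer, and Lemma 2 contradicts (7). Otherwise, by symmetry between the two rates, we may assume $\beta>1$.

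*Step 2: An integral formula.* Along the segment, $\omega-\alpha=(\beta-1)\,t\,D(t)$, where

$$D(t)=\int_0^1\psi'\big(c+t+\theta(\beta-1)t\big)\,d\theta.$$

An average of log-convex functions is log-convex, by Hölder's inequality. So $Q=q/D$, extended by zero outside $[t_-,t_+]$, is log-concave. Put $E_s(y)=\psi(y)^2e^{-\psi(y)s}$. By (6),

$$(\beta-1)W'(s)=\int Q(t)\,\frac{E_s(c+t)-E_s(c+\beta t)}{t}\,dt=\int\eta(t)\,E_s(c+t)\,dt,\tag{8}$$

where

$$\eta(t)=\frac{Q(t)-Q(t/\beta)}{t}.$$

The second equality in (8) comes from replacing $t$ by $t/\beta$ in the second term. If $0\in(t_-,t_+)$, first remove the interval $|t|<\delta$. The substitution then leaves the extra term

$$\int_{\delta<|t|<\beta\delta}Q(t/\beta)\,E_s(c+t)\,\frac{dt}{t}.$$

This tends to zero with $\delta$, because $1/t$ is odd and the other factors are continuous at 0. Also, $\eta$ is bounded, because $Q$ is Lipschitz near 0. It vanishes outside a compact interval $J$ with $c+J\subset I$.

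*Step 3: One sign change.* Suppose $t<t'$ and $\eta(t)<0<\eta(t')$. Let $[a,e]$ be the interval with endpoints $t$ and $t/\beta$, and define $[a',e']$ likewise from $t'$. Then $a<a'$ and $e<e'$, while $Q(a)>Q(e)$ and $Q(a')<Q(e')$.

In particular, $Q$ is positive at $a$ and $e'$, hence on $[a,e']$. The concave function $\ln Q$ then has a negative secant slope on $[a,e]$ and a positive one on $[a',e']$. This is impossible.

So there is $t^*\in J$ with $\eta\ge0$ to its left and $\eta\le0$ to its right. By (8), $e^{\psi(c+t^*)s}W'(s)$ is nondecreasing in $s$. The audience on the segment is therefore regular, which contradicts (7). ∎

### A.4. Proof of Proposition 2

Necessity in part (i) is Lemma 1(i), and sufficiency follows from part (ii). Let $\Phi_0(s)=se^{-s}$.

**Part (ii).** Read $\boldsymbol\pi$ backward. Start a block at the last activity and a new block at each interior peak. This gives blocks $1,\dots,k$, where $k=p+1$. Read backward, the utilities in each block have the form

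$$c_1>\dots>c_a>z<d_1<\dots<d_e,\qquad a\ge1,\ e\ge0.\tag{9}$$

For block 1, the inequality $a\ge1$ is the upswing assumption.

For $i<k$, let $\theta_i$ be the first utility in block $i+1$. It exceeds $z$ and every $d_j$ in block $i$. We may take $b(0)>u_n$, and we set $\theta_k=b(0)$.

*Step 1: One block.* Consider any list of distinct activities from one block, possibly empty or incomplete. If the list has utilities $y_1,\dots,y_h$ and cumulative durations $\rho_1,\dots,\rho_h$, define

$$F_\theta=\sum_{j=1}^h(y_j-y_{j+1})\Phi_0(\rho_j)=\sum_{j=1}^h(y_j-\theta)\big(\Phi_0(\rho_j)-\Phi_0(\rho_{j-1})\big),$$

where $y_{h+1}=\theta$ and $\rho_0=0$. We choose base durations for block $i$ so that the full list (9) uniquely maximizes $F_{\theta_i}$.

Give each $c_j$ duration $1/a$, and give the other activities duration $\Lambda$. The increments $\Delta_j=\Phi_0(j/a)-\Phi_0((j-1)/a)$, for $j\le a$, are positive and strictly decreasing. Suppose a list starts with exactly $l$ of the $c$'s. As $\Lambda\to\infty$,

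$$F_{\theta_i}\to\sum_{j\le l}(y_j-y_{l+1})\Delta_j\ \le\ \sum_{j\le a}(c_j-z)\Delta_j.$$

Equality holds only if the list starts with $c_1,\dots,c_a,z$. Fix $\Lambda>2$ so large that every maximizing list starts in this way.

The remaining slots lie where $\Phi_0$ is strictly decreasing and strictly convex. Their increments are negative and strictly decreasing in magnitude. Each $d_j$ is below $\theta_i$, so it is uniquely best to use all of them, in increasing order.

*Step 2: Combining the blocks.* Multiply the base durations in block $i$ by $L^i$. Let segment $i$ have both rates equal to $x_i=L^{-i}$ and mass $M^ix_i$. Then

$$\Phi(s)=\sum_{i=1}^kM^i\Phi_0(s/L^i).\tag{10}$$

Read an arbitrary schedule $\sigma$ backward. Its *$i$th list* consists of the activities of block $i$ that appear before every activity of a higher-numbered block. Let $\theta_i(\sigma)$ be the utility of the first activity of a higher-numbered block, with $\theta_k(\sigma)=b(0)$. Let $G_i(\sigma)$ be the value of $F_{\theta_i(\sigma)}$ on the $i$th list, using base durations.

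On the time scale $L^i$, the durations in lower-numbered blocks tend to zero and those in higher-numbered blocks tend to infinity. Since $\Phi_0(0)=\Phi_0(\infty)=0$, the first form of (1) gives

$$\lim_{L\to\infty}S(\sigma)=\sum_{i=1}^kM^iG_i(\sigma).\tag{11}$$

If $\sigma\ne\boldsymbol\pi$, some list of $\sigma$ differs from the corresponding list of $\boldsymbol\pi$. Let $i$ be the largest such index. The lists above $i$ are full and correctly ordered, so $\theta_l(\sigma)=\theta_l$ for all $l\ge i$. Hence $G_l(\sigma)=G_l(\boldsymbol\pi)$ for $l>i$, and $G_i(\sigma)<G_i(\boldsymbol\pi)$ by Step 1.

There are finitely many schedules. So for large $M$, the order $\boldsymbol\pi$ uniquely maximizes the right side of (11). Fix such an $M>1$. Then $\boldsymbol\pi$ is the unique optimum for all large $L$.

*Step 3: Independent rates.* Give the pair $(x_i,x_j)$ the mass $\sqrt{M^ix_i}\,\sqrt{M^jx_j}$. After normalization, the two rates are independent and identically distributed on $k$ values.

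The pairs with $i=j$ reproduce (10). Because $\Phi_{\alpha,\omega}\le1/\max\{\alpha,\omega\}$, each pair with $i\ne j$ adds at most $M^kL^{-1/2}$ to $\Phi$, uniformly in $s$. So (11) is unchanged, and the same conclusion follows.

**Part (iii).** We use Descartes' rule for exponential sums (Pólya and Szegő 1976, Part V, Problem 77). It states that a nonzero sum $\sum_ia_ie^{-x_is}$, with $x_1<x_2<\cdots$, has at most as many real zeros as the sequence $(a_i)$ has sign changes.

Lemma 1(ii) gives $2p$ points at which $W'$ alternates in sign, starting with a positive value. By (2), $W'$ at a fixed point is the mean of a bounded continuous function of $(\alpha,\omega)$. These signs therefore persist when the audience is approximated in distribution. For a finite audience, (2) also shows that $W'<0$ for small $s$ and $W'>0$ for large $s$. So every sufficiently close finite audience gives $W'$ at least $2p+1$ zeros.

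Suppose there are $k$ segments. Perturb them so that all $2k$ rates are distinct. By (6), $W'$ is a sum of $2k$ exponentials. Hence $2p+1\le2k-1$, that is, $k\ge p+1$.

Now suppose the rates are independent and $\alpha$ takes $k$ values $\alpha_i$, with probabilities $f_i$. Approximate the law of $\omega$ by a law on finitely many values $\omega_j$, all different from the $\alpha_i$. By (6), the coefficient of $e^{-\omega_js}$ in $W'$ has the sign of $R(\omega_j)$, where

$$R(x)=\sum_{i=1}^k\frac{f_i}{\alpha_i-x}.$$

The function $R$ changes sign at each of its $k$ poles, once between consecutive poles, and nowhere else. A nonzero coefficient of $e^{-\alpha_is}$ agrees in sign with $R$ immediately to one side of $\alpha_i$. The coefficient sequence therefore has at most $2k-1$ sign changes, and again $k\ge p+1$. The claim for $\omega$ follows by symmetry. ∎

### A.5. Proofs of Propositions 3 and 5

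Rescale time so that the common duration is 1. Then $w_j=\Phi(j)-\Phi(j-1)$. We have $w_1>0$, and (4) gives $w_1>w_j$ for all $j\ge2$.

We first show that $w_2,\dots,w_n$ can approach any prescribed real numbers $c_2,\dots,c_n$. Put $c_1=1$. Vandermonde matrices are invertible, so there are real numbers $\lambda_1,\dots,\lambda_n$, not all zero, with

$$\sum_{l=1}^n\lambda_le^{-lj}=c_1+\dots+c_j,\qquad j=1,\dots,n.$$

If $\lambda_l>0$, include the customer type $(N,l)$ with mass $N\lambda_l$. If $\lambda_l<0$, include the type $(1/N,l)$ with mass $l|\lambda_l|$. For $j\ge1$, as $N\to\infty$,

$$N\Phi_{N,l}(j)\to e^{-lj},\qquad l\,\Phi_{1/N,l}(j)\to1-e^{-lj}.$$

Thus $\Phi(j)$ tends to $c_1+\dots+c_j$ plus a constant that does not depend on $j$. It follows that $w_j\to c_j$ for $j\ge2$. This audience has at most two acclimation rates.

*Proposition 3.* The last slot has strictly the largest weight, so the peak activity is last in every optimal schedule. Conversely, given an order with the peak activity last, take $c_j=v_j$ for $j\ge2$. For large $N$, the weights are strictly ordered in the same way as the $v_j$. The rearrangement inequality makes this order the unique optimum. ∎

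*Proposition 5.* The slots in $P$ contribute the most when they hold the $|P|$ best candidates, sorted by weight. The other slots contribute the most when they hold the $n-|P|$ worst candidates, also sorted by weight. These two sets are disjoint because $m\ge n$, so both maxima are attained together.

For a regular audience, $W$ first decreases and then, possibly, increases. It starts at 1 and tends to 0. Hence it is positive on an initial interval and nonpositive afterward, which gives (i).

For (ii), take $c_j=1$ on the desired set and $c_j=-1$ elsewhere, and let $N$ be large. ∎

### A.6. Proof of Proposition 4

Take $b(0)=0$ and

$$(u_1,\dots,u_4)=(0,\ 1/L,\ 1-1/L,\ 1),\qquad(\tau_1,\dots,\tau_4)=(\sqrt L,\ L,\ 1,\ L^2).$$

Use the types $(1,1)$ and $(1/L,1/L)$, with masses $1$ and $1/L$. Then $\Phi(s)=\Phi_0(s)+\Phi_0(s/L)$, which is bounded uniformly in $L$.

Let $L\to\infty$, and evaluate $\Phi$ at the total duration of a nonempty set of activities. The limit is $1/e$ if the longest member of the set is activity 2 or 3. It is 0 if the longest member is activity 1 or 4. Activities 1 and 2 contribute $o(1)$ to $\sum_jv_jw_j$ in every schedule. There are three cases to compare.

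- In the schedule $\{2,4,1,3\}$, the weight of activity 3 tends to $1/e$ and that of activity 4 tends to 0. So $S\to1/e$.
- If activity 4 is last, all weights tend to 0. So $S\to0$.
- If activity 4 is first, its weight tends to $-1/e$, while the weight of activity 3 is at most $1/e+o(1)$. So $\limsup S\le0$.

The claim follows for large $L$. ∎
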